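\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Rev}{\operatorname{Rev}}

\title{Protecting Even One Loser Can Undermine Auction Credibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nakamura and Okamoto show that a finite deterministic second-price protocol, with at least three bidders and three values, cannot be prior-free credible if it hides from the seller how far each losing value lies below the price. We show that, on any such finite value set, a credible protocol gives this protection to at most one bidder, and to nobody beyond the first two in the tie-breaking order, even if all parties randomize privately. On an interval it cannot protect three bidders, even with a margin of almost half the range. If a deterministic protocol on an equally spaced grid protects all $n$ bidders, an undetectable deviation that never lowers revenue takes a share $(n-1)/n$ of expected bidder surplus under every symmetric prior, up to three grid steps. This share is optimal. With three bidders and mandatory sale, the impossibility fails if payments may depend on lower losing values and privacy is required only when outcomes coincide.
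\end{abstract}

How much privacy can losing bidders keep when the seller is free to cheat in ways that no bidder notices? \citet{NakamuraOkamoto2026} study this question for the second-price rule. Call a bidder \emph{protected} if, whenever his value is below the price, the seller cannot tell how far below it is. Call a protocol \emph{prior-free credible} if no undetectable deviation sometimes raises revenue and never lowers it. Their main theorem says that, with at least three bidders and a finite set of at least three values, a deterministic credible protocol cannot protect every bidder. On integer grids, they show that it protects at most two. They leave open private randomization, continuous values, and payments that depend on lower losing values.

We first show that much less privacy is already too much (Theorem~\ref{thm:main}). On the same finite value sets, with ties broken in favor of smaller indices, protecting any single bidder $k\ge3$ rules out credibility. So does protecting bidders 1 and 2 together. A credible protocol thus protects at most one bidder, a bound attained with three bidders under mandatory sale. On an interval, a credible protocol cannot protect three bidders even if protection covers only values more than $\delta$ below the price, for any $\delta$ smaller than half the range. Both impossibilities allow the seller and the bidders to randomize privately and independently.

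We next determine how much the seller can take. Suppose that values lie in $\{0,\ldots,100\}$ and that a deterministic protocol protects everyone. The deviation behind Nakamura and Okamoto's theorem gains only when one designated bidder has value 100. Under a uniform prior its expected gain vanishes as the grid is refined, and they obtain a positive limit only for one descending protocol. Our deviation works at all values at once, in every such protocol. For instance, all but at most one of the bidders pay at least 57 whenever they win with value 60, however low the other values are. Under a symmetric prior the seller takes a share $(n-1)/n$ of expected bidder surplus, up to three grid steps, without losing revenue at any profile (Theorem~\ref{thm:size}). No larger share holds for all protocols (Proposition~\ref{prop:sharp}). The same share applies on an interval, up to an error proportional to the privacy margin $\delta$.

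The common mechanism is that privacy makes the seller learn who wins before she learns the price. She cannot narrow down a protected bidder's low value while two of his opponents might have high values. Suppose one bidder is known to have a high value and two of his opponents are protected. When his last serious rival is eliminated, some protected opponent is still unresolved. The seller can attribute a high value to that opponent and charge the winner accordingly. She does not need to know the winner's exact value, so the argument is not tied to the top of a grid.

Other payment rules help only if they use the information that was to be hidden. With a finite set of at least seven values, the bound of one protected bidder holds for every efficient, incentive-compatible, individually rational rule in which losers pay nothing (Theorem~\ref{thm:general}). But suppose that privacy is required only between profiles with equal outcomes. With three bidders and mandatory sale, small discounts can then encode the lowest value in the price, in a way that the seller cannot manipulate without risk (Theorem~\ref{thm:code}). Nakamura and Okamoto ask whether this weaker requirement alone yields their general impossibility. The answer is no.

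Seller cheating and the disclosure of bids are the two objections to second-price auctions raised by \citet{RothkopfTeisbergKahn1990}. Credibility and its prior-free form are due to \citet{AkbarpourLi2020}. Their characterization of ascending auctions assumes revenue optimality and dominant strategies in the extensive form, and we assume neither. Protection is a restricted form of the contextual privacy of \citet{HauptHitzig2026}; \citet{MilgromSegal2020} study the privacy of winners. Our constructions borrow from Haupt and Hitzig's ascending-join and overdescending-join protocols the idea of postponing a bidder's questions, which also appears in the descending-holdout protocol of \citet{GaoTang2026}. We do not rely on maximal privacy of the ascending-join protocol, to which \citet{ChewWangZheng2026} give a counterexample.

Our first two lemmas extend those of Nakamura and Okamoto from the first informative question to arbitrary histories. In particular, the device of simulating a bidder and then giving him a more expensive explanation is theirs, and builds on Akbarpour and Li's pay-as-bid principle. The new steps are Lemmas~\ref{lem:sure} and~\ref{lem:top}, the count in Theorem~\ref{thm:size}, and the discounts in Theorem~\ref{thm:code}. The Appendix verifies the longer constructions.

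\section{Protocols, Protection, and Credibility}\label{sec:model}

One object is sold to bidders $N=\{1,\ldots,n\}$, where $n\ge3$. Values lie in a common set $V\subseteq[0,\infty)$ with at least three elements. When $V$ is finite, we write $V=\{a_0<\cdots<a_K\}$. At a profile $v$, let $w(v)$ be the smallest index of a bidder with the highest value, and let $\ell(v)=\max_{j\ne w(v)}v_j$. Until Section~\ref{sec:general}, the outcome $F(v)$ is that $w(v)$ wins and pays $\ell(v)$, while losers pay nothing.

\begin{definition}[Protocol]
A protocol $P$ is a rooted tree. Each nonterminal node is either a chance move of the seller or a private query to one bidder. The distribution of a bidder's answer depends only on his value, the query, and his own earlier queries and answers. Each chance move and each answer distribution has countable support. Terminal nodes specify outcomes. The protocol \emph{implements} $F$ if, at every $v$, it ends with outcome $F(v)$ with probability one. It is \emph{deterministic} if all these distributions are degenerate.
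\end{definition}

Answer sets are unrestricted, so a bidder can be asked for a real number. A query may carry a message, such as an account of the history, which its recipient cannot verify. A bidder observes his own queries, answers, allocation, and payment, and nothing else. The seller observes the terminal node, which we call the \emph{transcript}.

The probability of reaching a node $h$ at $v$ has the form $\pi_0(h)\prod_i\pi_i(h,v_i)$, where $\pi_i(h,v_i)$ is the product of the probabilities of $i$'s answers on the path to $h$. This is the rectangle property of communication protocols \citep{KushilevitzNisan1997}. Discard nodes that have probability zero at every profile, and define bidder $i$'s \emph{cell} by
\[
S_i(h)=\{x\in V:\pi_i(h,x)>0\}.
\]
Then $h$ has positive probability exactly at the profiles in $S(h)=\prod_iS_i(h)$. Cells shrink along a path, and at each step only the queried bidder's cell can change. If $\tau$ is terminal, $F$ is constant on $S(\tau)$. A \emph{play at $v$ from $h$} is a path from $h$ to a terminal node $\tau$ with $v\in S(\tau)$. One exists whenever $v\in S(h)$. Plays start at the root unless stated otherwise.

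\subsection{Protection with a Margin}

\begin{definition}[Protection]
For $\delta\ge0$, bidder $i$ is \emph{$\delta$-protected} if the transcript has the same distribution at $v$ and $(v_i',v_{-i})$ whenever $\max\{v_i,v_i'\}<\ell(v)-\delta$. He is \emph{protected} if he is $0$-protected.
\end{definition}

For finite deterministic protocols, protecting every bidder is the lower-tail contextual privacy of \citet{NakamuraOkamoto2026}. A positive margin weakens the requirement and makes it feasible on an interval $[L,U]$. To see this, lower a threshold from $U$ in steps of $\delta$, and in each round ask every bidder to report his value if it reaches the threshold. Stop after the first round in which at least two bidders report. Every threshold used exceeds $\ell(v)-\delta$, so all bidders are $\delta$-protected.

\subsection{Riskless Deviations}

A \emph{run} $D$ is any procedure by which the seller sends queries and, with probability one, eventually allocates the object to at most one bidder and charges only him. Bidders answer as prescribed. The run is \emph{safe} if every observation that bidder $i$ receives with positive probability at $v$ has positive probability under $P$ at some profile $(v_i,\widehat v_{-i})$.

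\begin{definition}[Prior-free credibility]
A run is \emph{riskless} if it is safe and, at every profile, earns at least the prescribed revenue with probability one. The protocol is \emph{prior-free credible}, or simply \emph{credible}, if no riskless run earns more than the prescribed revenue with positive probability at any profile.
\end{definition}

When $P$ is deterministic, we consider only deterministic runs and write $\Rev(D,v)$ for their revenue. The definition is then the one used by Nakamura and Okamoto. The deviations we construct randomize only where $P$ does, and they always sell the object. Our impossibility results therefore also hold under \emph{mandatory sale}, which requires every run to sell.

\section{Privacy Reveals the Winner before the Price}\label{sec:main}

\begin{theorem}[Who can be protected]\label{thm:main}
Let $n\ge3$ and $|V|\ge3$, and let $P$ be a prior-free credible protocol, possibly randomized, that implements the second-price rule.
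\begin{enumerate}[label=(\roman*)]
\item If $V$ contains values $x,x',y$ with $x<x'<y-2\delta$, then at most two bidders are $\delta$-protected.
\item If $V$ is finite, then no bidder $k\ge3$ is protected, and bidders 1 and 2 are not both protected. In particular, at most one bidder is protected.
\end{enumerate}
\end{theorem}

The condition in part (i) always holds for $\delta=0$. On $[L,U]$ it holds whenever $\delta<(U-L)/2$. Either part implies Theorem~1 of \citet{NakamuraOkamoto2026}. We first record what privacy and credibility require at a single node, and then find nodes at which these requirements conflict.

\subsection{Unresolved Losers and Settled Bidders}

\begin{lemma}[Low values stay together]\label{lem:pool}
Suppose that $k$ is $\delta$-protected and that two of his opponents have values of at least $y$ in their cells at $h$. Then $S_k(h)$ contains either all or none of the values in $V$ below $y-\delta$.
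\end{lemma}

\begin{proof}
Choose $u_{-k}\in S_{-k}(h)$ with two coordinates of at least $y$. Then $\ell(x,u_{-k})\ge y$ for every $x$. By protection, the probability of reaching $h$ at $(x,u_{-k})$ is the same for all $x<y-\delta$. It is positive exactly when $x\in S_k(h)$.
\end{proof}

Our deviations are built from one operation. Suppose that bidder $i$'s queries and answers so far are those on the path to $h$, so that $v_i\in S_i(h)$. Given $u_{-i}\in S_{-i}(h)$, the seller \emph{finishes $i$ from $h$ against $u_{-i}$} by continuing $P$ from $h$, sending $i$ his queries and generating all other answers herself from $u_{-i}$. This reproduces $P$ at $(v_i,u_{-i})$ conditional on $h$. It therefore ends and tells her $F(v_i,u_{-i})$. If she gives $i$ his part of that outcome, his observation satisfies the safety condition.

Bidder $i$ is \emph{settled} at $h$ if, for every $u_{-i}\in S_{-i}(h)$, the outcome $F(x,u_{-i})$ is the same for all $x\in S_i(h)$. He is settled if his cell is a singleton. He is also settled if he is a \emph{sure winner}, meaning that he wins at every profile in $S(h)$.

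\begin{lemma}[Charging a settled bidder more]\label{lem:settled}
Suppose that $i$ is settled at $h$ and wins at price $q$ at some $u\in S(h)$. On reaching $h$, the seller can safely implement $F$ with one change: whenever $i$ would win at a price below $q$, he pays $q$. Hence, in a credible protocol, a bidder settled at $h$ pays the same price at all profiles in $S(h)$ at which he wins.
\end{lemma}

\begin{proof}
The seller continues $P$ from $h$ with the real opponents, generating $i$'s answers from $u_i$. She reaches a terminal node $\tau$ with outcome $F(u_i,v_{-i})=F(v)$. The opponents' observations are those of $P$ at $(u_i,v_{-i})$, and they do not see $i$'s payment.

If $i$ wins at $\tau$ at a price below $q$, she finishes him from $h$ against $u_{-i}$. Since he is settled, he wins and pays $q$. Otherwise she finishes him from $h$ against any $u'_{-i}\in S_{-i}(\tau)$, which gives $F(v_i,u'_{-i})=F(u_i,u'_{-i})=F(v)$.

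Following $P$ except for this continuation is a riskless run. If $i$ has two winning prices on $S(h)$, take $q$ to be the larger. The run then gains with positive probability at a profile with the smaller price.
\end{proof}

\begin{lemma}[A sure winner with an open price]\label{lem:sure}
Suppose that $i$ has two $\delta$-protected opponents, that $S_i(h)\subseteq[z,\infty)$, and that some opponent has a value of at least $z$ in his cell at $h$. Let $v\in S(h)$ satisfy $v_j<z-\delta$ for all $j\ne i$. Then every play at $v$ from $h$ contains a node at which $i$ is a sure winner and some opponent's cell contains every value in $V$ below $z-\delta$.
\end{lemma}

\begin{proof}
At the terminal node, $i$ wins at a price below $z$, so no opponent's cell meets $[z,\infty)$. Let $g$ be the first node of the play with this property. Then $g\ne h$, and $i$ is a sure winner at $g$. The bidder queried at the parent of $g$ is an opponent $e$ whose cell there still meets $[z,\infty)$. Choose a $\delta$-protected bidder $d\notin\{i,e\}$. His cell at the parent contains $v_d$, so by Lemma~\ref{lem:pool} it contains every value below $z-\delta$. His cell is the same at $g$.
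\end{proof}

\subsection{The Two Highest Values}

Let $V$ be finite, and write $T=a_K$ and $T^-=a_{K-1}$. A bidder is \emph{live} at a node if his cell contains $T$, and \emph{identified} if his cell is $\{T\}$. The second part of the next lemma uses a deviation against a bidder who need not be settled.

\begin{lemma}[Credibility at the top]\label{lem:top}
In a credible protocol, the following hold at every node $h$.
\begin{enumerate}[label=(\alph*)]
\item If $i$ is the only identified bidder, then no bidder $j>i$ is live.
\item If $i$ is live and is the only bidder whose cell lies in $\{T^-,T\}$, then no bidder $k>i$ has $T^-$ in his cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give $i$ value $T$ and each opponent a value below $T$ from his cell. Then $i$ wins at a price below $T$. If some $j>i$ is live, raising $j$ to $T$ makes $i$ win at price $T$. This contradicts Lemma~\ref{lem:settled}.

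(b) Suppose that $T^-\in S_k(h)$ for some $k>i$. Choose $u_{-i}\in S_{-i}(h)$ with all coordinates below $T^-$, and obtain $u^*_{-i}$ by raising $k$ to $T^-$. Every value in $S_i(h)$ wins against both profiles, paying less than $T^-$ against $u_{-i}$ and exactly $T^-$ against $u^*_{-i}$. By Lemma~\ref{lem:settled}, $S_i(h)$ is not a singleton. Thus $S_i(h)=\{T^-,T\}$, and nobody is identified at $h$.

Consider the run that follows $P$ unless it reaches $h$. From $h$, it continues $P$ with the real opponents and generates $i$'s answers from $T$. It pauses at the first node $g$ at which either somebody is identified or no bidder $j>i$ is live. This happens by the terminal node. Otherwise the two profiles constructed in (a) would share that terminal node but have different prices.

Define a fallback buyer $f$. If nobody is identified at $g$, let $f=i$. Otherwise $g\ne h$, and the last answer has identified exactly one bidder; call him $f$. That answer leaves the set of live bidders unchanged, so some $j>i$ is still live, and (a) gives $f\ge j>i$. In both cases, $f$ is the live bidder with the largest index at $g$, and no other bidder is identified. Choose $c\in S(g)$ with $c_f=T$ and $c_j<T$ for $j\ne f$. If $f\ne i$, then $c_i=T^-$.

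The seller now finishes the bidders separately: bidder $i$ from $h$, and the others from $g$. Profiles in $S(g)\subseteq S(h)$ can be used for all of them. For $j=1,\ldots,f-1$ in turn, she finishes $j$ against $c_{-j}$. He wins at price $T$ if $v_j=T$, and loses otherwise.

As soon as some $j$ wins, she gives him the object. He is live at $g$, so she can finish every remaining bidder against $c$ with $c_j$ replaced by $T$. These bidders have larger indices than $j$ and all lose. If no $j<f$ wins, she finishes each $j>f$ against $c_{-j}$, and they all lose. She then finishes $f$ against $u^*_{-i}$ if $f=i$, and against $c_{-f}$ otherwise. Either way, $f$ wins and pays $T^-$.

This run is safe. No bidder $j>f$ has value $T$, since his real value lies in $S_j(g)$. If $\ell(v)=T$, two bidders have value $T$, so one of them precedes $f$ and the run earns $T$. Otherwise it earns at least $T^-\ge\ell(v)$ after $h$. At $(T,u_{-i})$, the node $h$ has positive probability and the prescribed price is below $T^-$. This contradicts credibility.
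\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Suppose that three bidders are $\delta$-protected. Take a play at the profile that gives them value $y$ and everyone else value $x$. It ends with price $y$, so it has a first node $h$ with $(x,\ldots,x)\notin S(h)$. The bidder $i$ whose cell has just lost $x$ is one of the three. The other two have $y$ in their cells, so Lemma~\ref{lem:pool} gives $S_i(h)\subseteq[y-\delta,\infty)$.

The profile with $v_i=y$ and all other values $x$ lies in $S(h)$. Apply Lemma~\ref{lem:sure} to it with $z=y-\delta$. At the resulting node, $i$ is a sure winner, every opponent's cell contains $x$, and one also contains $x'$. Thus $i$ has the two winning prices $x$ and $x'$, contrary to Lemma~\ref{lem:settled}.

(ii) Suppose that some $k\ge3$ is protected. Take a play at the profile with $v_1=v_2=T$ and all other values $a_0$. It ends with price $T$, so bidders 1 and 2 are eventually identified. Let $h$ be the first node at which one of them has his cell inside $\{T^-,T\}$. Since $a_0<T^-$, he is the only such bidder. Both are live and $a_0\in S_k(h)$, so Lemma~\ref{lem:pool} gives $T^-\in S_k(h)$. This contradicts Lemma~\ref{lem:top}(b).

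Suppose that bidders 1 and 2 are protected. Take a play at the profile with $v_1=v_2=v_3=T$ and all other values $a_0$. It ends with price $T$, so it has a first node at which one of these three is identified. By Lemma~\ref{lem:top}(a), this is bidder 3. The cells of bidders 1 and 2 each contain some value below $T$, and hence, by Lemma~\ref{lem:pool}, all such values. Bidder 3 is then settled with the two winning prices $a_0$ and $T^-$, contrary to Lemma~\ref{lem:settled}.
\end{proof}

The bound in part (ii) cannot be lowered to zero in general. Appendix~\ref{app:clock} proves the following.

\begin{proposition}[One protected bidder]\label{prop:one}
Let $n=3$ and let $V$ be finite. If sale is mandatory or $a_0>0$, some deterministic prior-free credible protocol implements the second-price rule and protects bidder 2.
\end{proposition}

For infinite $V$, we do not claim that any credible implementation exists. The next section shows that protection has a cost there regardless: in deterministic protocols, a small margin forces a large riskless gain.

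\section{The Share of Surplus That the Seller Can Take}\label{sec:size}

Suppose that $V$ has a least element $L$. Fix $\eta>\delta$ such that
\begin{equation}\label{eq:mesh}
V\cap[s-\eta,\,s-\delta)\ne\varnothing\quad\text{for every real $s$ with }L+\eta\le s\le\sup V.
\end{equation}
On an equally spaced grid with step $\Delta$, we can take $\eta=\delta+\Delta$. On an interval, any $\eta>\delta$ will do. Let $B(v)=\max_jv_j-\ell(v)$ be the bidders' surplus. For a deterministic run, let $G(D,v)$ be the average of $\Rev(D,v')-\ell(v')$ over the $n!$ permutations $v'$ of $v$.

\begin{theorem}[Almost every winner pays almost his value]\label{thm:size}
Assume \eqref{eq:mesh}. Let a deterministic protocol implement the second-price rule, and let the bidders in a set $Q$ of size $r\ge3$ be $\delta$-protected. There is a riskless run $D$ that keeps the allocation and has the following property. For every $y\in V$ and every specification of the values outside $Q$, all but at most one of the bidders in $Q$ pay at least $y-3\eta$ whenever they win with value $y$. Consequently,
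\begin{equation}\label{eq:share}
G(D,v)\ge\frac{r-1}{n}\bigl(B(v)-3\eta\bigr)\quad\text{for every }v\in V^n.
\end{equation}
\end{theorem}

Under any symmetric prior for which the expectations exist, the expected gain equals $\mathbb E[G(D,v)]$. When everyone is protected on a grid, it is therefore at least $\frac{n-1}{n}\mathbb E[B(v)]-3\Delta$. The run does not depend on the prior.

\begin{proof}
\emph{The run.} Follow $P$ to the first node at which some bidder is a sure winner. Such a node exists because terminal nodes have sure winners. The prices possible at this node are bounded by any value in the winner's cell. Choose one within $\eta-\delta$ of their supremum, and apply Lemma~\ref{lem:settled}. This defines a riskless run $D$ that keeps the allocation. Because cells shrink, it has the following property:
\begin{quote}
$(*)$ If the play of $P$ at $v$ contains a node $g$ with a sure winner, then $\Rev(D,v)\ge\ell(u)-(\eta-\delta)$ for every $u\in S(g)$.
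\end{quote}

\emph{The exceptional bidder.} Fix $y$ and the values $v_{-Q}$ outside $Q$. Put $t=y-3\eta$ and $z=y-\eta-\delta$. A winner with an opponent of value at least $t$ already pays at least $t$. We may therefore assume that $L<t$ and that all coordinates of $v_{-Q}$ are below $t$.

Let the \emph{reference play} be the play at the profile with value $L$ on $Q$ and $v_{-Q}$ elsewhere. Call a bidder \emph{high} at a node if his cell meets $[y,\infty)$. Everyone is high at the root. At the end of the reference play the price is below $y$, so at most the winner is high. Let $h$ be its last node with at least two high bidders. Since one cell changes at a time, exactly two bidders are high at $h$. One of them, $e$, is queried at $h$ and ceases to be high. Call the other $b$. He depends only on $y$ and $v_{-Q}$, and he will be the only possible exception.

Choose $d\in Q\setminus\{b,e\}$. By Lemma~\ref{lem:pool}, $S_d(h)$ contains every value below $y-\delta$. By \eqref{eq:mesh}, one of these is at least $y-\eta$. Thus the three bidders $b,d,e$ have values of at least $y-\eta$ in their cells at $h$ and at all earlier nodes. Every bidder has two opponents among them. A second application of Lemma~\ref{lem:pool} gives
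\begin{equation}\label{eq:low}
S_k(h)\supseteq V\cap[0,z)\quad\text{for every }k\in Q.
\end{equation}

\emph{Every other winner in $Q$ is exposed.} Let $i\in Q\setminus\{b\}$. Let $v$ have the specified values outside $Q$, with $v_i=y$ and all other values below $t$. Since $t<z$, \eqref{eq:low} gives $v_{-i}\in S_{-i}(h)$. Before $h$, the play at $v$ can therefore leave the reference play only at a query to $i$. If it reaches $h$, then $i$ is high there, so $i=e$ and the two plays separate at $h$. In either case they separate at a query to $i$, no later than $h$.

Let $h'$ be the next node on the play at $v$. Answers are deterministic, so $L\notin S_i(h')$. The opponents' cells have not changed in this step, and two of them contain values of at least $y-\eta$. Lemma~\ref{lem:pool} gives $S_i(h')\subseteq[z,\infty)$.

Now $i$ has at least two $\delta$-protected opponents, $y-\eta\ge z$, and $t<z-\delta$. Lemma~\ref{lem:sure} yields a node $g$ on the play at $v$ at which $i$ is a sure winner and some opponent's cell contains every value below $z-\delta$. Since $z-\eta>t>L$, \eqref{eq:mesh} shows that one of these values is at least $z-\eta$. By $(*)$,
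\[
\Rev(D,v)\ge z-\eta-(\eta-\delta)=y-3\eta.
\]

\emph{Averaging.} If $B(v)\le3\eta$, then \eqref{eq:share} holds because $D$ is riskless. Otherwise the highest value $y$ is unique. Permute $v$ uniformly at random. The winner lies in $Q$ with probability $r/n$. Given this event and the values outside $Q$, he is uniformly distributed on $Q$, so he differs from $b$ with probability at least $(r-1)/r$. In that case the gain is at least $B(v)-3\eta$, and it is never negative.
\end{proof}

When everyone is protected, the exceptional bidder cannot be dispensed with. Appendix~\ref{app:sharp} proves the following.

\begin{proposition}[The share is sharp]\label{prop:sharp}
Let $V$ be finite. Some deterministic second-price protocol protects all bidders and satisfies $G(D,v)\le\frac{n-1}{n}B(v)$ for every riskless run $D$ and every $v$ whose second-highest value is at least three steps of $V$ above its third-highest. Hence, for fixed $n$ and independent uniform values on the equally spaced grid from $L$ to $U$ with $K$ steps,
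\[
\lim_{K\to\infty}\ \inf_P\ \sup_D\ \mathbb E\bigl[\Rev(D,v)-\ell(v)\bigr]=\frac{n-1}{n}\cdot\frac{U-L}{n+1},
\]
where $P$ ranges over deterministic implementations that protect all bidders and $D$ over their riskless runs.
\end{proposition}

\section{Can Other Payment Rules Restore Credibility?}\label{sec:general}

Let $V$ be finite. Call a rule $F$ \emph{admissible} if it allocates to $w(v)$, charges losers nothing, and is dominant-strategy incentive compatible and ex post individually rational. Let $a_{R(v)}$ be the smallest value with which $w(v)$ still wins against the same opponents. Comparing his winning and losing reports gives the standard description of admissible payments. The winner's payment does not depend on his own winning value. It lies in $[a_{R(v)-1},a_{R(v)}]$ if $R(v)\ge1$, and it is at most $a_0$ if $R(v)=0$. Protection is still defined through $\ell(v)$. Lemmas~\ref{lem:pool} and~\ref{lem:settled} hold for admissible rules with the same proofs, and sure winners are still settled.

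\begin{theorem}[General payments]\label{thm:general}
Let $n\ge3$ and let $V$ be finite with at least seven values. A prior-free credible protocol, possibly randomized, that implements an admissible rule protects at most one bidder. On $V=\{0,\ldots,K\}$ with mandatory sale, the rule charging $R(v)$ attains this bound for every $n\ge3$.
\end{theorem}

\begin{proof}
Here $K\ge6$. Suppose that $j$ and $k$ are protected, and let $i$ be a third bidder. Take a play at the profile that gives these three value $a_K$ and everyone else $a_0$. Its price is at least $a_{K-1}$. Lowering $j$ and $k$ to $a_0$ gives a profile $u$ with price at most $a_1$. The play therefore has a first node $h$ at which the cell of $j$ or $k$, say $j$, differs from $V$. By Lemma~\ref{lem:pool}, $S_j(h)=\{a_K\}$, while $S_k(h)=V$.

Suppose that $S_i(h)$ contains a value of at most $a_{K-3}$. Against this value and $a_0$ for his other opponents, $j$ wins and pays at most $a_{K-2}$. Raise $k$ to $a_K$ if $k>j$, and to $a_{K-1}$ if $k<j$. Then $j$ wins with $R=K$ and pays at least $a_{K-1}$, contrary to Lemma~\ref{lem:settled}. Hence $S_i(h)\subseteq[a_{K-2},\infty)$. The same holds at the parent $h^-$ of $h$, where $S_j(h^-)=S_k(h^-)=V$ and $u\in S(h^-)$.

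Take a play at $u$ from $h^-$. At its end no opponent of $i$ has a value of at least $a_{K-2}$ in his cell, since this would force a price of at least $a_{K-3}>a_1$. This is the only place where the proof of Lemma~\ref{lem:sure} uses the payment rule, so its conclusion holds with $z=a_{K-2}$ and $\delta=0$. At the resulting node, $i$ is a sure winner. He pays at most $a_1$ at $u$, and at least $a_{K-4}>a_1$ when the unresolved opponent is raised to $a_{K-3}$. This contradicts Lemma~\ref{lem:settled}.

For attainment, let an \emph{offer} $q$ ask whether the recipient's value is at least $q$. Make offers $q=1,2,\ldots$ to those among bidders $n,\ldots,2$, in this order, who have not refused. Stop when one remains or when all who remain have accepted $K$. Let $j$ be the remaining bidder with the smallest index. His last offer $p$, or $0$ if he has none, is the least value with which he beats the rest of $\{2,\ldots,n\}$. Now offer $p$ to bidder 1, unless $p=0$. Then offer $p+1$ to $j$, $p+1$ to bidder 1, and so on, until one of them refuses or bidder 1 accepts $K$.

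The efficient winner has refused nothing, and his last offer is $R(v)$. If $v_1<\ell(v)$, then $\ell(v)\le p$ and bidder 1 refuses his only offer, so he is protected. Credibility follows from \citet[Proposition~S1]{NakamuraOkamoto2026}. That result states that, under mandatory sale, an implementation of $R$ is prior-free credible if each bidder's offers strictly increase, a refusal excludes winning, and the winner pays his last accepted offer, or zero if he has none.
\end{proof}

A protected bidder's low value cannot affect the payment. For rules in which it can, Nakamura and Okamoto propose a weaker requirement on deterministic protocols:
\begin{equation}\label{eq:conditioned}
\begin{gathered}
\text{if }\max\{v_i,v_i'\}<\ell(v)\text{ and }F(v_i',v_{-i})=F(v),\\
\text{then $v$ and $(v_i',v_{-i})$ have the same transcript.}
\end{gathered}
\end{equation}
Their Theorem~S1 shows that, with at least four values, \eqref{eq:conditioned} is incompatible with credibility for admissible rules whose outcomes ignore such changes in $v_i$. They ask whether this last assumption can be dropped. It cannot.

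\begin{theorem}[Prices that encode the lowest value]\label{thm:code}
Let $n=3$ and let $V$ be finite. If sale is mandatory or $a_0>0$, some admissible rule has a finite deterministic implementation that satisfies \eqref{eq:conditioned} for every bidder and is prior-free credible. Its price can be made arbitrarily close to $a_{R(v)}$ at every profile.
\end{theorem}

The protocol, given in Appendix~\ref{app:clock}, is an ascending clock in which the winner's discount records when he was told of the first exit. An earlier notice lowers his payment at the top price and raises it at lower prices. The seller must time the notice before she knows the final price, so she cannot gain from misreporting without losing at some profile. The construction shows a weakness of \eqref{eq:conditioned} as a privacy standard: the seller can still learn the lowest value, and the criterion excuses this because the price depends on it.

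\section{Conclusion}

With finitely many values, the conflict between credibility and the privacy of losers can arise from a single protected bidder, and independent private randomization does not remove it. In deterministic protocols it is also costly. Protecting everyone on a fine grid exposes a share $(n-1)/n$ of the bidders' surplus, on average over their identities, to a deviation that never loses revenue.

Three questions remain. Under the exact second-price rule, we have not determined whether bidder 1 can be protected, or bidder 2 when $n\ge4$. Our bound on the size of the gain covers only deterministic protocols. And we do not know whether \eqref{eq:conditioned} is compatible with credibility in general when there are four or more bidders.

\appendix

\section{Credible Clocks for Three Bidders}\label{app:clock}

In this appendix we identify each value $a_q$ with its index $q$. Offer $q$ asks whether the recipient's value is at least $q$. A bidder who has received no offer has last offer $0$. Both results use the following clock.

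\begin{enumerate}[label=(\roman*)]
\item \emph{Phase 1.} For $q=1,\ldots,K$, make offer $q$ to bidder 3 and then to bidder 1, until one of them refuses. Call the other the \emph{survivor}.
\item \emph{Phase 2.} Make the refused offer to bidder 2. Then alternate between the survivor and bidder 2, each time making the offer one above the recipient's last.
\item \emph{End.} At the second refusal, the remaining bidder wins. If instead two bidders accept $K$, the one with the smaller index wins.
\end{enumerate}

Offers never decrease over time. A bidder who refuses $q$ has value exactly $q-1$, except that bidder 2 may have a lower value if he refuses his first offer. At each level, the member of the active pair with the larger index is asked first. It follows that the winner is $w(v)$ and that his last offer is $R(v)$. This offer equals $\ell(v)$ if he has the smaller index in the final pair, and is one step above $\ell(v)$ otherwise. If $v_2<\ell(v)$, then $\ell(v)=\min\{v_1,v_3\}$, and bidder 2 either receives no offer or refuses the single offer $\ell(v)+1$. Thus bidder 2 is protected.

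Under either hypothesis of the two results, every riskless run sells at every profile. In a safe run, each bidder's offers are consecutive and stop at his first refusal, and the winner accepts all of his. Raising the winner's value therefore leaves the run unchanged.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let each query state the history, and charge $\ell(v)$. The argument adapts the proof of Proposition~3 in \citet{NakamuraOkamoto2026}, whose clock does not postpone bidder 2's questions. Call bidder 1 \emph{favored}, and call bidder 2 favored once he has been told that bidder 1 refused. In every honest observation, a winner pays his last offer if he is favored and one step less otherwise. Also, a favored bidder with value $K$ wins.

Let $D$ be riskless. If $i$ wins under $D$ at $v$, the run is the same at $(K,v_{-i})$. Hence
\begin{equation}\label{eq:between}
\max_{j\ne i}v_j\le\text{payment of }i\le v_i .
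\end{equation}
Suppose that at some $v$ the winner $i$ pays more than $\ell=\ell(v)$, which by \eqref{eq:between} equals $\max_{j\ne i}v_j$. His last offer $p$ is at least $\ell+1$. If his value is lowered to $p-1$, he refuses this offer and another bidder wins, so \eqref{eq:between} gives $p-1\le\ell$. Thus $p=\ell+1$, bidder $i$ pays $p$, and he is favored.

For $j\ne i$, let $\lambda_j\le\ell$ be the last offer that $j$ accepts before $i$ receives $p$, or $0$ if there is none. At $(\ell,\lambda_{-i})$, the run reaches the same offer and $i$ refuses it. By \eqref{eq:between}, the winner $j$ pays exactly $\lambda_j$. He would refuse any further offer, so he receives none. He therefore pays his last offer and was already favored when $i$ received $p$. Now raise both $i$ and $j$ to $K$. The history up to that offer is unchanged, so both are favored and both must win, which is impossible.
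\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
\emph{The rule.} Queries state no history, but each bidder's first offer in Phase 2 carries a \emph{flag}. Fix $\varepsilon>0$ with $2K\varepsilon<\min_q(a_q-a_{q-1})$. A winner who has received no offer pays $a_0$. For a winner $i$ with last offer $q\ge1$, let $\sigma$ be his flagged offer if he has one, and $\min\{q+1,K\}$ otherwise. He pays
\begin{equation}\label{eq:code}
a_q-\varepsilon K\,\mathbf 1\{i=3\}-\varepsilon\cdot
\begin{cases}
\sigma&\text{if }q<K,\\
K-\sigma&\text{if }q=K.
\end{cases}
\end{equation}
This amount lies in $(a_{q-1},a_q]$ and within $2K\varepsilon$ of $a_q$. Since $q=R(v)$, all of his winning values give the same transcript. The rule is therefore admissible.

\emph{Privacy.} Bidder 2 is protected. Let $i\in\{1,3\}$ have $v_i<\ell(v)$. He is the first to refuse, at offer $v_i+1$, and both other bidders have values of at least $v_i+1$. The winner's flagged offer is $v_i+1$ if he is bidder 1 or 2, and $v_i+2$ if he is bidder 3. The outcome determines the winner, his last offer, and $\sigma$, and hence it determines $v_i$. Distinct values of $i$ below $\ell(v)$ thus give distinct outcomes, and \eqref{eq:conditioned} holds.

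\emph{A riskless run is efficient.} Let $D$ be riskless. By safety, its winner pays according to \eqref{eq:code}, so at every profile $v$ his last offer is at least $R(v)$. Let $i$ win under $D$ at $v$ with last offer $q\le v_i$. The run is the same at $v'=(K,v_{-i})$.

Suppose that $w(v')\ne i$. Bidder 1 wins in every honest observation in which his value is $K$, so $w(v')=2$, $i=3$, and $R(v')=K$. The prescribed revenue at $v'$ is at least $a_K-\varepsilon(K-1)$, while bidder 3 pays at most $a_K-\varepsilon K$. This is a contradiction. Hence $w(v')=i$, and $v_i\ge q\ge R(v')$ gives $w(v)=i$.

So $D$ always allocates to $w(v)$. In particular, $i$ wins under $D$ at $(R(v),v_{-i})$, and raising his value from there to $v_i$ does not change the run. Thus the winner's last offer under $D$ is exactly $R(v)$.

\emph{A riskless run cannot raise offers early.} At any point of $D$, let $\lambda_j$ be the last offer that $j$ has accepted, or $0$. An offer $q$ to bidder $i$ must satisfy
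\begin{equation}\label{eq:cap}
q\le\max\bigl(\{\lambda_j+1:j<i\}\cup\{\lambda_j:j>i\}\bigr).
\end{equation}
Otherwise the same offer is made at $(K,\lambda_{-i})$, where $i$ wins and $R$ equals the right side of \eqref{eq:cap}. His last offer there would exceed $R$.

\emph{A riskless run follows the clock below $K$.} Suppose that $D$ has followed the protocol so far and that the next prescribed offer is $q<K$. The winner is not yet determined, so $D$ cannot stop. A new offer to the other member of the active pair would violate \eqref{eq:cap}, as would a first offer above $q$ to bidder 2. Safety rules out a second flag, an unflagged first offer to bidder 2, and any query after a refusal. Four departures remain. For each we give a profile, consistent with the history, at which the winner pays less than prescribed.
\begin{enumerate}[label=(\alph*)]
\item \emph{Bidder 2 receives a first offer $q'\le q$ during Phase 1.} At $(K-1,K,K)$ he wins with last offer $K$. He has $\sigma=q'$ instead of $K$.
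\item \emph{Bidder 2 receives a first offer $q'<q$ at the start of Phase 2.} Take $(K-1,K,q-1)$ if bidder 3 has refused, and $(q-1,K,K)$ if bidder 1 has. Bidder 2 wins with last offer $K$. He has $\sigma=q'$ instead of $q$.
\item \emph{The prescribed offer is flagged during Phase 1.} Take $(K,0,K)$ if its recipient is bidder 1, and $(K-1,0,K)$ if he is bidder 3. He wins with last offer $K$. He has $\sigma=q$ instead of $K$.
\item \emph{The survivor's first offer in Phase 2 is not flagged.} Give him value $q$ and each opponent $j$ value $\lambda_j$. He wins with last offer $q<K$. He has $\sigma=q+1$ instead of $q$.
\end{enumerate}
By induction, $D$ makes all prescribed offers below $K$, with the prescribed flags.

\emph{No gain remains.} If $R(v)<K$, the winner receives exactly his prescribed queries and pays the prescribed price. If $R(v)=K$ and his prescribed flag accompanies an offer below $K$, he again pays the prescribed price. In the remaining case the prescribed $\sigma$ is $K$, which already maximizes his payment in \eqref{eq:code}. Thus $D$ never earns more than the protocol.
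\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
In the following protocol, each query states the history and asks whether the recipient's value is at least a threshold.
\begin{enumerate}[label=(\roman*)]
\item For thresholds $a_K,a_{K-1},\ldots$, ask bidders $n,n-1,\ldots,2$ in this order. Stop after the first complete round with an acceptance. Let $a_p$ be its threshold and $j$ the last bidder to accept.
\item Ask bidder 1 at $a_p$. If he accepts, he wins and pays $a_p$.
\item Otherwise $j$ wins. If another bidder accepted in (i), the price is $a_p$. If not, keep lowering the threshold one step at a time and asking all bidders other than $j$. The first threshold accepted is the price.
\end{enumerate}
This implements the second-price rule and uses no threshold below $\ell(v)$, so it protects everyone. Honest observations, and hence safe runs, have three properties. First, a winner pays at most his value. Second, bidder 1 wins only by accepting his first query, and then pays its threshold. Third, a bidder $j\ge2$ faces decreasing thresholds, and pays his own value only after a query at that value stating that another bidder has already accepted it. Call this a \emph{tie query}. A bidder who refuses a tie query cannot win.

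Let $D$ be riskless. Suppose that $v_1\ge v_j=a_p$ for some $j\ge2$ and that all remaining values are at most $a_{p-3}$. We claim that $\Rev(D,v)=a_p$. If revenue is larger, bidder 1 wins and his first threshold exceeds $a_p$. Lower his value to $a_p$. He receives the same first query, refuses it, and loses. To collect $a_p$, the seller must charge $j$ his own value, so she sends him a tie query. Now lower $v_j$ to $a_{p-1}$. The history before the tie query is unchanged, and $j$ refuses it and loses.

If bidder 1's first query precedes the tie query, then neither 1 nor $j$ can win. Revenue is at most $a_{p-3}$, below the prescribed $a_{p-1}$. Otherwise the history up to the tie query does not depend on $v_1$, so $j$ loses whatever $v_1$ is. Consider $v_1=a_{p-1}$ and $v_1=a_{p-2}$. In each case the prescribed revenue is $v_1$, and only bidder 1 can supply it, so his first threshold must equal $v_1$. But this threshold cannot depend on $v_1$. The claim follows.

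Now take $v$ as in the proposition. A safe run gains at most $B(v)$ at each permutation of $v$. By the claim, it gains nothing when bidder 1 has the highest value, which happens in at least a fraction $1/n$ of the permutations. Thus $G(D,v)\le\frac{n-1}{n}B(v)$.

Under independent uniform values, the probability that the second- and third-highest values are fewer than three steps apart tends to zero, and gains are bounded by $U-L$. Also, $\mathbb E[B(v)]$ converges to $(U-L)/(n+1)$, the expected gap between the two largest of $n$ uniform draws from $[L,U]$. This gives the upper bound on the limit. Theorem~\ref{thm:size}, with $r=n$, $\delta=0$, and $\eta=(U-L)/K$, gives the matching lower bound.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Akbarpour and Li(2020)]{AkbarpourLi2020}
Akbarpour, Mohammad, and Shengwu Li. 2020. ``Credible Auctions: A Trilemma.'' \emph{Econometrica} 88 (2): 425--467.

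\bibitem[Chew, Wang, and Zheng(2026)]{ChewWangZheng2026}
Chew, Soo Hong, Wenqian Wang, and Zhiwen Zheng. 2026. ``Contextually Private Mechanisms: Comment.'' arXiv:2612.10351.

\bibitem[Gao and Tang(2026)]{GaoTang2026}
Gao, Eric, and Eric Tang. 2026. ``Private From Whom? A Privacy Frontier for Auctions.'' arXiv:2511.10349.

\bibitem[Haupt and Hitzig(2026)]{HauptHitzig2026}
Haupt, Andreas, and Zo\"e Hitzig. 2026. ``Contextually Private Mechanisms,'' with Supplemental Appendix. Preprint at arXiv:2112.10812.

\bibitem[Kushilevitz and Nisan(1997)]{KushilevitzNisan1997}
Kushilevitz, Eyal, and Noam Nisan. 1997. \emph{Communication Complexity}. Cambridge University Press.

\bibitem[Milgrom and Segal(2020)]{MilgromSegal2020}
Milgrom, Paul, and Ilya Segal. 2020. ``Clock Auctions and Radio Spectrum Reallocation.'' \emph{Journal of Political Economy} 128 (1): 1--31.

\bibitem[Nakamura and Okamoto(2026)]{NakamuraOkamoto2026}
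Nakamura, Yuta, and Noriaki Okamoto. 2026. ``Protecting Losers Undermines Auction Credibility.'' arXiv:2610.12204.

\bibitem[Rothkopf, Teisberg, and Kahn(1990)]{RothkopfTeisbergKahn1990}
Rothkopf, Michael H., Thomas J. Teisberg, and Edward P. Kahn. 1990. ``Why Are Vickrey Auctions Rare?'' \emph{Journal of Political Economy} 98 (1): 94--109.

\end{thebibliography}

\end{document}
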